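# Adaptive and nearly minimax posterior rates for Dirichlet mixtures of beta densities in estimating positive false discovery rates

Claude

*Autonomous unpublished manuscript*

**Abstract:** The positive false discovery rate (pFDR) of a large family of tests can be estimated by modeling the non-null p-values with a Dirichlet mixture of beta$(a,b)$ densities. Ghosal, Roy and Tang proved posterior consistency when both the prior and the truth obey $b\ge1+\epsilon$ for a given $\epsilon>0$. We determine the rate. With $m$ hypotheses, the posterior of the pFDR at level $\gamma$ contracts, up to a power of $\log m$, at the rate $m^{-\kappa}+(m\gamma)^{-1/2}$, where $\kappa=\arccos\{1/(1+2\epsilon)\}/\arccos(-1)$. We show that this is the minimax rate. The contraction is simultaneous in $\gamma$ and uniform over the whole class of true densities, with no tail condition, and a single prior achieves it for every $\epsilon>0$. We also show that the center measure originally proposed for this problem, which only imposes $b>1$, can make the posterior of the pFDR collapse to zero.

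## 1. Introduction

When a large number $m$ of hypotheses are tested together, errors are commonly measured by the false discovery rate of Benjamini and Hochberg [2] or by the positive false discovery rate (pFDR) of Storey [17]. Suppose that each null hypothesis is true with probability $\pi$, that null p-values are uniform, and that the p-values are independent with marginal distribution function $F$. Rejecting at level $\gamma$ then gives a pFDR of $\pi\gamma/F(\gamma)$. The denominator is easy to estimate, and the difficulty lies in $\pi$.

Tang, Ghosal and Roy [18] modeled the non-null density as a Dirichlet mixture of beta$(a,b)$ densities with $a<1<b$. Ghosal, Roy and Tang [9, Theorem 2] proved that the posterior of the pFDR is consistent, uniformly for $\gamma$ in compact subsets of $(0,1]$. They assumed that the center measure is restricted to $b>1+\epsilon$ and that the true non-null density is an $L_1$-limit of the corresponding mixtures. Their compactness argument gives no rate, and the prior has to be chosen with knowledge of $\epsilon$.

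The closest later result known to us is that of Wang and Ghosal [19, Theorem 5.1]. For $k$-monotone densities that are regular at the origin, and for different priors, they obtained the posterior rate $(m/\log m)^{-k/(4k+2)}$ for $\pi$, which is always slower than $m^{-1/4}$. Nguyen and Matias [12] studied root-$m$ estimation when the non-null density vanishes on an interval, as no beta mixture does. Rousseau [15] found rates for beta mixtures in the estimation of smooth densities. Recent posterior rates for mixing measures [1, 20] combine a global rate for the density with an inverse inequality. That route is not directly available here, because the densities allowed in [9] may have an arbitrarily heavy spike at zero.

In this paper we strengthen the theorem of [9] to a contraction rate that is uniform over its whole class of true densities, adaptive to $\epsilon$, and optimal up to logarithms (Theorems 2 and 3). The exponent for $\pi$ is $1/3$ when $\epsilon=1/2$ and about $0.392$ when $\epsilon=1$. For Storey's estimator with the best deterministic threshold, the corresponding exponents are $1/4$ and $1/3$. The main new tool is a localization inequality (Theorem 1), which replaces the usual Kullback–Leibler condition. Finally, Theorem 4 shows that the theorem of [9] is false for $\epsilon=0$, and in particular for the center measure of [18].

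## 2. Mixture model framework

### *2.1. Basic setup*

The p-values $X=(X_1,\ldots,X_m)$ are independent with density $f_0=\pi_0+(1-\pi_0)h_0$ on $(0,1)$. Their empirical distribution function is $\mathbb F_m$. For a density $f=\pi+(1-\pi)h$ with distribution function $F$, put $\bar F=1-F$ and
$$\mathrm{pFDR}(\gamma)=\pi\gamma/F(\gamma),\qquad 0<\gamma\le1 .$$
Thus $\mathrm{pFDR}(1)=\pi$. True values carry the subscript $0$.

Since $\pi$ is the null proportion, we write $\varpi=3.14159\ldots$. Fix $\epsilon>0$ and define
$$\kappa=\frac1\varpi\arccos\frac1{1+2\epsilon}\in(0,1/2),\qquad \rho_m(\gamma)=\min\{1,\ m^{-\kappa}+(m\gamma)^{-1/2}\}.$$
Positive constants $c,C$, and the meaning of "large $m$", may depend on $\epsilon$ and the prior. Except in Theorem 4, they do not depend on $f_0$ or $\gamma$.

Throughout, $u=1-x$. For $\theta=(a,b)\in\Theta=(0,1]\times[1,\infty)$ let
$$k_\theta(x)=x^{a-1}u^{b-1}/B(a,b),\qquad e_b(x)=k_{1,b}(x)=bu^{b-1}.$$
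Mixtures are written $k_\nu=\int k_\theta\,d\nu$ and $e_Q=\int e_b\,dQ$, and $|\nu|$ is the mass of $\nu$. All these functions are nonincreasing. We often use the fact that a nonincreasing density satisfies $f(x)\le1/x$ and $F(x)\ge x$.

### *2.2. Mixtures of beta densities*

We first identify the class of densities in the theorem of [9]. The link between beta$(1,b)$ mixtures and Laplace transforms is noted in Remark 1 of that paper.

**Proposition 1.** *Each $k_{a,b}$ is a mixture of $e_b,e_{b+1},\ldots$. A density lies in the $L_1$-closure of the beta mixtures over $(0,1)\times(1+\epsilon,\infty)$ if and only if it equals $e_Q$ for a probability measure $Q$ on $[1+\epsilon,\infty)$.*

*Proof.* The first assertion follows from
$$x^{a-1}=\sum_{j\ge0}c_ju^j,\qquad c_j=\prod_{i=1}^j(1-a/i)\in[0,1].\tag{2.1}$$
Suppose that $e_{Q_n}\to h$ in $L_1$, where the $Q_n$ are probability measures on $[1+\epsilon,\infty)$. Their Laplace transforms converge to $\bar H(1-e^{-y})$, which tends to $1$ as $y\downarrow0$. By the continuity theorem, $Q_n$ has a weak limit $Q$, and $h=e_Q$. Conversely, $\int k_{1-s,b+s}\,dQ(b)\to e_Q$ in $L_1$ as $s\downarrow0$, by Scheffé's theorem and dominated convergence. $\square$

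Accordingly, let $\mathcal F_\epsilon$ consist of all $f_0=e_{Q_0}$ with $Q_0$ a probability measure on $\{1\}\cup[1+\epsilon,\infty)$. The null proportion is $\pi_0=Q_0\{1\}=f_0(1-)$. This class contains every true density covered by [9, Theorem 2].

Let $\mathcal M$ be the cone of all $e_Q$ with $Q$ a finite measure on $[1,\infty)$. The function $e_Q$ determines $Q$. Put
$$t=m^9,\qquad M=m^{64},\qquad N=m^{76},$$
and split each $g=e_Q\in\mathcal M$ as $g=Rg+Sg$, where
$$Rg=\int\frac b{b+t}\,e_b\,dQ,\qquad Sg=\int\frac t{b+t}\,e_b\,dQ .$$
Roughly, $Rg$ is the part of $g$ lying within $1/t$ of the origin. We have
$$Sg(x)=\frac tu\int_x^1Rg\le t\int g,\qquad Rg(x)\le\frac4{tx^2}\int g.\tag{2.2}$$
It suffices to check these for $g=e_b$. The last bound uses $bu^{(b-1)/2}\le2e_{(b+1)/2}(x)\le2/x$.

The next inequality controls the likelihood when $Sg$ is replaced by $Sf_0$. It holds regardless of how $g$ and $f_0$ behave at zero.

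**Proposition 2.** *Let $f_0\in\mathcal F_\epsilon$ with $\pi_0>0$, let $g\in\mathcal M$, and put $\tilde f=Rg+Sf_0$. Then*
$$\int f_0\,g/\tilde f\le1+\int g-\int\tilde f .$$

*Proof.* Let $\Delta=f_0-\tilde f=Rf_0-Rg$ and $D(x)=\int_x^1\Delta$. By (2.2), $\tilde f-g=tD/u$, and this function is bounded. The right side of the asserted inequality minus the left side is
$$\int\frac{(f_0-\tilde f)(\tilde f-g)}{\tilde f}=t\int\frac{\Delta D}{u\tilde f}.$$
The integral converges absolutely because $\tilde f\ge\pi_0t/(1+t)$. The function $1/(u\tilde f)$ is positive, continuous and increasing, so it equals $\sigma[0,x]$ for a measure $\sigma$ on $[0,1)$. Since $D'=-\Delta$ and $D(1)=0$, Fubini's theorem shows that the last display equals $(t/2)\int D^2d\sigma\ge0$. $\square$

Define
$$\Theta_1=\{\theta\in\Theta:b/a\le M\},\qquad\Theta_2=\Theta\setminus\Theta_1,\qquad\Theta^*=[1/M,1]\times[1+\epsilon,2N].$$
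For $\theta\in\Theta_2$, the density $k_\theta$ is nonincreasing with mean at most $1/M$. Hence
$$k_\theta(x)\le2/(Mx^2),\qquad\theta\in\Theta_2.\tag{2.3}$$

**Proposition 3.** *Let $m$ be large, and let $g$ be either $Rk_\theta$ with $\theta\in\Theta_1$ or $Sf_0$ with $f_0\in\mathcal F_\epsilon$. There are a constant $\pi'\ge0$ and a measure $\nu$ on $\Theta^*$ such that*
$$g\le\pi'+k_\nu,\qquad\pi'+|\nu|\le\int g+5m^{-3}.$$

*Proof.* In $Sf_0$, the components with $b>N$ sum to at most $(t/N)e_N$, and the others already have the required form.

Now let $k=k_{a,b}$ with $(a,b)\in\Theta_1$, so that $a\ge1/M$ and $b\le M$. The operator $R$ multiplies the $j$th term of the expansion of $k$ given by (2.1) by $\psi_j=(b+j)/(b+j+t)$. Write $x^{1-a}=1-\sum_{i\ge1}\sigma_iu^i$, where $\sigma_i\ge0$. Then $c_j=\sum_{i=1}^j\sigma_ic_{j-i}$ for $j\ge1$, and
$$Rk=k\sum_{j\ge0}\alpha_ju^j,\qquad\alpha_j=\psi_jc_j-\sum_{i=1}^j\sigma_i\psi_{j-i}c_{j-i}.$$
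Because $\psi_j$ increases with $j$, we have $0\le\alpha_j\le\psi_j$. Because $Rk\le k$, we have $\sum\alpha_j\le1$. Each $u^jk$ is a multiple of $k_{a,b+j}$, so only two groups of terms need to be changed.

The terms with $b+j<1+\epsilon$ sum to at most $(1+\epsilon)^2k/t$. Considering $x\le1/2$ and $x>1/2$ separately gives $k\le2+2^\epsilon u^\epsilon k$. These terms are therefore dominated by a function of the required form with mass at most $C/t$.

The terms with $j>N$ sum to at most $\alpha^*u^Nk$, where $\alpha^*=\sum_{j>N}\alpha_j$. By (2.2),
$$t\ge k-Rk\ge k\sum_j\alpha_j(1-u^j)\ge\alpha^*(1-u^N)k.$$
Multiply by $u^N$, integrate, and use
$$\frac{\int u^{2N}k}{\int u^Nk}=\prod_{i=N}^{2N-1}\frac{b+i}{a+b+i}\le e^{-a/3}\le1-\frac a4 .$$
This gives $\alpha^*\int u^Nk\le4t/(aN)\le4m^{-3}$. $\square$

The construction is measurable in $\theta$, so it may be integrated over $\theta$.

### *2.3. Stability of the null proportion*

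Recovering $\pi$ from $F$ is a problem of analytic continuation. Fractional powers of the noise level are typical of such problems; see Demanet and Townsend [5] and, for completely monotone functions, Brown and Grabovsky [4].

Let $L=1/2+\epsilon$. For $0<\delta\le1/2$ put
$$\Psi(\zeta)=\cosh\Big\{\frac2\varpi\log\frac1\delta\cdot\arccos\frac{\zeta-1/2}L\Big\}.$$
The boundary values of the principal arccosine on the two sides of $[1,\infty)$ differ only in sign. Hence $\Psi$ is analytic for $\operatorname{Re}\zeta>1/2-L$. On the closed right half-plane, the real part of the arccosine lies in $[0,\varpi/2]$. It follows that
$$\begin{gathered}|\Psi|\le1/\delta\ \text{ for }\operatorname{Re}\zeta\ge1/2,\qquad|\Psi|\le1\ \text{ on }[1+\epsilon,\infty),\\ -1\le\Psi\le\Psi(1)\ \text{ on }[1,\infty),\qquad\Psi(1)\ge\delta^{-2\kappa}/2.\end{gathered}\tag{2.4}$$

In the next result only the true mixing measure has a gap. This asymmetry is what permits adaptation.

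**Proposition 4.** *Let $f=e_Q\in\mathcal M$ be a density and let $f_0\in\mathcal F_\epsilon$. Suppose that $|\bar F(x)^{1/2}-\bar F_0(x)^{1/2}|\le\delta\le1/2$ for all $x\ge1/2$. Then, for $0<r\le1$,*
$$Q\{1\}\le\pi_0+C\delta^{2\kappa}\log(1/\delta),\qquad Q[1,1+r)\ge\pi_0-Cr^{-1}\delta^{2\kappa}\log(1/\delta).$$

*Proof.* Let $d\nu=2^{-b}d(Q-Q_0)$ and
$$D(y)=\int e^{-by}d\nu(b)=(\bar F-\bar F_0)(1-e^{-y}/2),\qquad y\ge0.$$
Since $\bar F,\bar F_0\le u$, we have $|D(y)|\le\min(e^{-y},2\delta e^{-y/2})$. For $\zeta=1/2+iv$, therefore,
$$\Big|\int\frac{d\nu(b)}{b-\zeta}\Big|=\Big|\int_0^\infty e^{\zeta y}D(y)\,dy\Big|\le C\delta\log(1/\delta).$$
Let $\Phi$ be analytic and bounded on $\operatorname{Re}\zeta\ge1/2$. Cauchy's formula gives
$$\frac{\Phi(b)}{b^2}=\frac1{2\varpi}\int_{\mathbb R}\frac{\Phi(\zeta)}{\zeta^2(b-\zeta)}\,dv,\qquad b\ge1.$$
With $W(b)=2^{1-b}b^{-2}$, which satisfies $0<W\le W(1)=1$, we obtain
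$$\Big|\int\Phi W\,d(Q-Q_0)\Big|\le C\|\Phi\|_\infty\,\delta\log(1/\delta).\tag{2.5}$$

First take $\Phi=1+\Psi$, which is nonnegative on $[1,\infty)$. By (2.4) and (2.5),
$$\Phi(1)Q\{1\}\le\int\Phi W\,dQ\le\Phi(1)\pi_0+2+C\log(1/\delta).$$
Next take $\Phi(\zeta)=(1+\Psi(\zeta))(1+r-\zeta)/(r\zeta)$, for which $\|\Phi\|_\infty\le10/(r\delta)$. This function is at most $\Phi(1)$ on $[1,1+r)$, nonpositive on $[1+r,\infty)$, and at least $-2/r$ on $[1+\epsilon,\infty)$. Hence
$$\Phi(1)Q[1,1+r)\ge\int\Phi W\,dQ\ge\Phi(1)\pi_0-2/r-Cr^{-1}\log(1/\delta).$$
In both cases divide by $\Phi(1)\ge\delta^{-2\kappa}/2$. $\square$

The exponent $2\kappa$ cannot be improved. We show this through the duality between two-point bounds and linear estimators, which goes back to Donoho and Liu [6]. Polyanskiy and Wu [13] developed this duality and combined it with complex analysis.

**Proposition 5.** *For all small $\delta>0$ there is a finite sum $g=\sum z_ju^{b_j-1}$, with $b_j\ge1+\epsilon$ and $\sum|z_j|\le1$, whose integral $\bar g$ satisfies $\bar g\ge c\delta^{2\kappa}$ and $\|g-\bar g\|_2\le2\delta$.*

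*Proof.* For real $\phi\in L_2(0,1)$ of norm one, let $\Phi(\zeta)=\int_0^1\phi(u)u^{\zeta-1}du$ and $\sigma=\sup_{b\ge1+\epsilon}|\Phi(b)|$. We claim that
$$|\Phi(1)|\le C_0\sigma^{1-2\kappa}.\tag{2.6}$$
For $s>0$, the function $\varphi(z)=\Phi(s+1/2+L\sin z)$ is bounded and analytic on the strip $0\le\operatorname{Re}z\le\varpi/2$. On the right edge, $|\varphi|\le\sigma$. On the left edge, Plancherel's theorem gives $\int|\varphi(iv)|^2dv\le2\varpi/L$.

At $z_0=\varpi/2-\varpi\kappa$ we have $\varphi(z_0)=\Phi(1+s)$. Harmonic measure from $z_0$ gives mass $1-2\kappa$ to the right edge and has a bounded density on the left edge. Subharmonicity of $\log|\varphi|$, together with $\log|\varphi|\le|\varphi|^2$ on the left edge, yields $\log|\Phi(1+s)|\le C+(1-2\kappa)\log\sigma$. Letting $s\downarrow0$ proves (2.6).

The finite sums in the statement form a symmetric convex set. Suppose that the constant $\eta=\delta^{2\kappa}/C_0$ were at $L_2$-distance more than $\delta$ from this set. Separation would give a $\phi$ with $\eta\Phi(1)>\sigma+\delta$. But (2.6) gives $\eta\Phi(1)\le\delta^{2\kappa}\sigma^{1-2\kappa}\le\sigma+\delta$. Thus some $g$ satisfies $\|g-\eta\|_2\le2\delta$. Then $\|g-\bar g\|_2\le2\delta$, and $\bar g\ge\eta-2\delta\ge\eta/2$ for small $\delta$. $\square$

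### *2.4. Dirichlet mixture prior*

Under the prior $\Pi$, we have $f=\pi+(1-\pi)k_G$, where $\pi\sim\mu$ and, independently, $G$ is a Dirichlet process [7]. Its precision $\tau>0$ is fixed, and its center measure $G_0$ is a probability measure on $(0,1)\times(1,\infty)$. We use the following conditions.

- **(A1)** Every subinterval of $[0,1]$ of sufficiently small length $s$ has $\mu$-measure at least $s^C$.
- **(A2)** For some $q\ge1$ and all small $s$, every square of side $s$ in $[s,1]\times[1+\epsilon,1/s]$ has $G_0$-measure at least $\exp\{-(\log(1/s))^q\}$.
- **(A3)** For some $\beta>0$ and all small $r$, $G_0\{b<1+r\}\le\exp(-r^{-\beta})$.

Conditions (A1) and (A2) quantify the full support assumptions of [9], and (A3) relaxes the gap assumption. Any beta distribution satisfies (A1).

The center measure of [18] is the law of $(e^{-|L_a|},e^{|L_b|})$ for independent centered normal variables $L_a,L_b$. Conditioned on $b>1+\epsilon_0$, it satisfies (A2) and (A3) whenever $0<\epsilon_0\le\epsilon$. If instead $a$ is uniform and $b-1$ is independently inverse gamma, then (A2) and (A3) hold **for every $\epsilon>0$**, with $q=2$ and $\beta=1/2$.

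Let $I_m=(0,1-m^{-4}]$. All the observations lie in $I_m$ with probability at least $1-m^{-3}$. If $s\le a/2$ and $\theta'\in[a-s,a]\times[b,b+s]$, then
$$\log(k_{\theta'}/k_{a,b})\ge-s(4\log m+2/a+2b)\quad\text{on }I_m.\tag{2.7}$$
Indeed, $B(a,b)$ decreases in $b$, and
$$-\partial_a\log B(a,b)=\sum_{n\ge0}\frac b{(a+n)(a+b+n)}\le\frac1a+2b.$$

Let $G_1,G_2$ be the normalized restrictions of $G$ to $\Theta_1,\Theta_2$, and let $Z_m=\int\prod_if(X_i)\,d\Pi$ be the marginal likelihood.

**Proposition 6.** *Assume (A1) and (A2), and let $m$ be large. There is a function $J(G_2)$, depending also on the data, whose prior expectation is $Z_m$ and which has the following property. Suppose that all $X_i\in I_m$ and*
$$0\le f^*\le\pi'+vk_{G_2}+k_\nu,$$
*where $\pi',v\ge0$, $\nu$ is a measure on $\Theta^*$, and $\pi'+v+|\nu|\le1+1/m$. Then*
$$\prod_if^*(X_i)\le\exp\{C(\log m)^{q+4}\}\,J(G_2).$$

*Proof.* We first discretize $\nu$ by matching moments, following the idea of Ghosal and van der Vaart [10]. Divide $\Theta^*$ into $O(\log^2m)$ cells, each contained in a rectangle $[a_0,2a_0]\times[b_0,2b_0]$ with $a_0\ge1/M$. On such a cell,
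$$x^au^b=x^{2a_0}u^{2b_0}e^z,\qquad z=(2a_0-a)\log(1/x)+(2b_0-b)\log(1/u)\ge0.$$
We have $0\le e^z-\sum_{i<n}z^i/i!\le(2/3)^ne^{3z/2}$. Thus $x^au^b$ is a polynomial in $(a,b)$ of degree less than $n$, plus a remainder between $0$ and $(2/3)^nx^{a_*}$, where $a_*=1/(2M)$.

By Carathéodory's theorem, the part of $\nu$ on a cell can be replaced by at most $n^2+1$ atoms in its closure, preserving the mass and the integrals of $a^ib^j/B(a,b)$ for $i+j<n$. Call the resulting measure $\nu'$. Since $1/B(a,b)\le b\le2N$ and $|\nu|\le2$, on $I_m$ we have
$$k_\nu-k_{\nu'}\le4N(2/3)^nx^{a_*-1}u^{-1}\le8MNm^{4+4\epsilon}(2/3)^nk_{a_*,1+\epsilon}.$$
Choose $n=O(\log m)$ so that the last coefficient is at most $1/m$. After increasing $\pi'$ if necessary, we obtain
$$f^*\le(1+2/m)\Big\{\pi^*+(1-\pi^*)\Big(v_0k_{G_2}+\sum_{j=1}^Kv_jk_{\theta_j}\Big)\Big\}\quad\text{on }I_m.\tag{2.8}$$
Here $\pi^*\in[0,1]$, $(v_0,\ldots,v_K)$ is a probability vector, and $\theta_j=(a_j,b_j)\in[a_*,1]\times[1+\epsilon,2N]$. Allowing zero weights, we take $K=O(\log^4m)$ to be independent of $f^*$.

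By conjugacy and the urn scheme [3, 7], $G$ has the same law as
$$V_{-1}G_1+V_0G_2+\sum_{j=1}^KV_j\delta_{\theta_j'}.$$
Here $(\theta_j')$ is a Pólya sequence with parameter $\tau G_0$, the vector $V$ is Dirichlet with parameters $(\tau G_0(\Theta_1),\tau G_0(\Theta_2),1,\ldots,1)$, and $(\theta_j'),V,G_1,G_2$ are independent. In this representation, let $J(G_2)$ be the conditional expectation of $\prod_if(X_i)$ given $G_2$. Its mean is $Z_m$.

Fix $G_2$ and $f^*$, and consider three independent events.

1. The variable $\pi-(1-1/m)\pi^*$ lies in $[0,1/m]$. This has probability at least $m^{-C}$.

2. For every $j$, $\theta'_j\in[a_j-s,a_j]\times[b_j,b_j+s]$, where $s=m^{-80}$. By (A2), this has probability at least $\{\tau e^{-(80\log m)^q}/(\tau+K)\}^K$. By (2.7), it implies $k_{\theta_j'}\ge(1-1/m)k_{\theta_j}$ on $I_m$.

3. For every $j\ge0$, $V_j\ge(1-1/m)v_j$. Represent $V$ by normalized independent gamma variables $\Gamma_j$, and put $v_{-1}=0$ and $\eta=1/\{2m(K+2)\}$. It suffices that $\Gamma_j\in[v_j+\eta,v_j+2\eta]$ for all $j$. For a variable of shape $\alpha\le\max(1,\tau)$, this has probability at least $c\alpha\eta^{\tau+2}$. By (A2), all the shapes are at least $ce^{-(80\log m)^q}$.

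The intersection has probability at least $\exp\{-C(\log m)^{q+4}\}$. On it, (2.8) gives $f\ge(1-1/m)^3(1+2/m)^{-1}f^*$ on $I_m$, so $\prod_if(X_i)\ge c\prod_if^*(X_i)$. $\square$

## 3. Asymptotic behavior of the posterior

The usual proof of contraction [8] bounds $Z_m$ below in terms of the true likelihood. We instead compare each $f$ with a density that resembles $f$ very near zero and $f_0$ elsewhere. Let $\xi=(\pi,G|_{\Theta_1})$, where the restriction is not normalized. Under the prior, $\xi$ is independent of $G_2$.

**Theorem 1** (Localization). *Assume (A1) and (A2). Let $m$ be large, and let $f_0\in\mathcal F_\epsilon$ have $\pi_0\ge m^{-4}$. There are subprobability densities $p_\xi$ such that, for every value of $(\pi,G)$,*
$$\sup_{x\ge1/m}\Big|\int_x^1p_\xi-\bar F(x)\Big|\le C/m.\tag{3.1}$$
*Moreover, if all $X_i\in I_m$, then every event $A$ determined by $\xi$ satisfies*
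$$\Pi(A\mid X)\le\exp\{C(\log m)^{q+4}\}\int_A\prod_{i=1}^m\frac{p_\xi}{f_0}(X_i)\,d\Pi.\tag{3.2}$$

*Proof.* Write $f=f_1+f_2$, where $f_2=wk_{G_2}$ and $w=(1-\pi)G(\Theta_2)$. Define
$$g=f_1+\frac{k_{1/2,1}+e_t}m,\qquad\lambda=\frac{\int Rf_0}{w+\int Rg},\qquad\tilde f=\lambda Rg+Sf_0,\qquad p_\xi=\frac{f_0\,g}{(1+2/m)\tilde f}.$$
All four depend on $(\pi,G)$ only through $\xi$. We have $w+\int g=1+2/m$, $\int Rg\ge1/(2m)$ and $1/(1+t)\le\int Rf_0\le1$. Hence
$$1/(4t)\le\lambda\le2m .$$
The choice of $\lambda$ makes $f^*=\tilde f+\lambda f_2$ a probability density. Proposition 2, applied to $\lambda g$, gives
$$\lambda\int f_0g/\tilde f\le1+\lambda\int g-(1-\lambda w)=\lambda(1+2/m).$$
Thus $\int p_\xi\le1$.

For $x\ge1/m$, (2.2) gives $|\tilde f-f_0|=|\lambda Rg-Rf_0|\le16m^{-6}$. Since $f_0\ge m^{-4}$, it follows that $f_0/\tilde f=1+O(m^{-2})$ there. Also $\int_{1/m}^1f_2\le2m/M$ by (2.3). This proves (3.1).

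Next we compare $f$ with $f^*$ on all of $(0,1)$. Since $\tilde f-\lambda g\le\min(\tilde f,t)$,
$$\frac f{f^*}\le\frac{g+f_2}{\tilde f+\lambda f_2}=\frac g{\tilde f}\Big\{1+\frac{f_2(\tilde f-\lambda g)}{(\tilde f+\lambda f_2)g}\Big\}\le\frac g{\tilde f}\Big\{1+\frac{\min(f_2,4t^2)}g\Big\}.$$
By (2.3) and $g(x)\ge1/(2m\sqrt x)$,
$$\min(f_2,4t^2)/g\le f_2^{1/4}(4t^2)^{3/4}/g\le Cm\,t^{3/2}M^{-1/4}=Cm^{-3/2}.$$
Consequently,
$$\prod_if(X_i)\le C\prod_if^*(X_i)\prod_i\frac{p_\xi}{f_0}(X_i).\tag{3.3}$$

The function $g$ is a mixture of kernels from $\Theta_1$ with mass at most $2$. By Proposition 3, $\tilde f\le\pi'+k_\nu$ for some $\pi'\ge0$ and some $\nu$ on $\Theta^*$ with
$$\pi'+|\nu|\le\int\tilde f+5(2\lambda+1)m^{-3}\le\int\tilde f+1/m.$$
Proposition 6 therefore applies to $f^*$ with $v=\lambda w$. Insert its bound in (3.3) and integrate over $A$. By the independence of $\xi$ and $G_2$, the factor $J(G_2)$ integrates to $Z_m$. Dividing by $Z_m$, which is positive and finite, gives (3.2). $\square$

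We can now prove the main result.

**Theorem 2** (Adaptive contraction of the pFDR). *Assume (A1)–(A3), and put $q^*=1+(q+5)(1/2+1/\beta)$. For all large $m$,*
$$\sup_{f_0\in\mathcal F_\epsilon}\mathrm E_0\,\Pi\Big(\sup_{0<\gamma\le1}\frac{|\mathrm{pFDR}(\gamma)-\mathrm{pFDR}_0(\gamma)|}{\rho_m(\gamma)}>(\log m)^{q^*}\ \Big|\ X\Big)\le m^{-2}.$$
*In particular, the posterior of $\pi$ contracts at the rate $m^{-\kappa}(\log m)^{q^*}$.*

*Proof.* Replacing $f_0$ by $(1-m^{-4})f_0+m^{-4}$ changes the law of $X$ by at most $m^{-3}$ in total variation, and changes $\mathrm{pFDR}_0$ by at most $2m^{-4}$. Both changes are absorbed by the bounds below, so we assume that $\pi_0\ge m^{-4}$. Put
$$\ell=(\log m)^{q+5},\qquad\delta=\sqrt{\ell/m},\qquad r=\ell^{-1/\beta}.$$

We use the metric $d(p,p')=|\arcsin\sqrt p-\arcsin\sqrt{p'}|$ on $[0,1]$. It is invariant under $p\mapsto1-p$, and
$$|\sqrt p-\sqrt{p'}|\le d(p,p')\le C|p-p'|^{1/2}.$$
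The Kullback–Leibler divergence between two Bernoulli laws is at least $-2\log\cos d\ge d^2$. Hence Chernoff's bound for a binomial proportion $\hat p$ with mean $p$ gives
$$\Pr\{d(\hat p,p)\ge s\}\le2e^{-ms^2}.\tag{3.4}$$
Let $\Omega$ be the event that all $X_i\in I_m$ and $\sup_xd(\mathbb F_m(x),F_0(x))\le\delta$. Apply (3.4) with $s=\delta/2$ at the points $F_0^{-1}(j/m)$, and use monotonicity between them. This shows that $\Pr_0(\Omega^c)\le2m^{-3}$ for large $m$.

Consider the following events, both determined by $\xi$:
$$A_1=\Big\{d\Big(\int_x^1p_\xi,\bar F_0(x)\Big)>2\delta\text{ for some }x\ge1/m\Big\},\qquad A_2=\big\{G(\Theta_1\cap\{b<1+r\})>1/m\big\}.$$
For $\xi\in A_1$, complete $p_\xi$ to a probability distribution by an atom at zero. On $\Omega$, the empirical distribution function differs from this distribution by more than $\delta$, in the metric $d$, at a point depending only on $\xi$. By (3.4),
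$$\mathrm E_0\Big[1_\Omega\prod_i(p_\xi/f_0)(X_i)\Big]\le2e^{-\ell}.$$
For every $\xi$, the same expectation is at most one. Moreover, $\Pi(A_2)\le me^{-\ell}$ by Markov's inequality and (A3). Theorem 1 now yields
$$\mathrm E_0\Pi(A_1\cup A_2\mid X)\le2m^{-3}+(m+2)\exp\{C(\log m)^{q+4}-\ell\}\le3m^{-3}.$$

Fix $(\pi,G)$ outside $A_1\cup A_2$. By (3.1),
$$d(F(x),F_0(x))\le3\delta,\qquad x\ge1/m.\tag{3.5}$$
Write $f=e_Q$ as in Proposition 1. The kernels in $\Theta_1$ contribute at most $1/m$ to $Q[1,1+r)$. Those in $\Theta_2$ contribute at most $8/M$, by (2.3) and the identity $\int_{1/2}^1e_b=2^{-b}$. Thus
$$\pi\le Q\{1\}\le Q[1,1+r)\le\pi+2/m.$$
Proposition 4 and (3.5) give
$$|\pi-\pi_0|\le Cr^{-1}\delta^{2\kappa}\log m=C\ell^{\kappa+1/\beta}m^{-\kappa}\log m .$$
Since $F(\gamma),F_0(\gamma)\ge\gamma$, (3.5) also gives, for $\gamma\ge1/m$,
$$|\mathrm{pFDR}(\gamma)-\mathrm{pFDR}_0(\gamma)|\le|\pi-\pi_0|+\gamma\Big|\frac1{F(\gamma)}-\frac1{F_0(\gamma)}\Big|\le|\pi-\pi_0|+\frac{6\delta}{\sqrt\gamma}.$$
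The left side never exceeds one, which covers all $\gamma$ with $\rho_m(\gamma)=1$, including $\gamma<1/m$. As $\kappa<1/2$, the supremum in the theorem is $o((\log m)^{q^*})$, uniformly outside $A_1\cup A_2$. $\square$

**Corollary 1.** *Let $\mu$ be a beta distribution, and under $G_0$ let $a$ be uniform and $b-1$ independently inverse gamma. For every $\epsilon>0$ and $f_0\in\mathcal F_\epsilon$, the posterior probability in Theorem 2 tends to zero almost surely. For large $m$, the posterior mean of $\mathrm{pFDR}(\gamma)$ has expected absolute error at most $2(\log m)^{q^*}\rho_m(\gamma)$, uniformly in $f_0\in\mathcal F_\epsilon$ and $\gamma\in(0,1]$.*

*Proof.* The bounds $m^{-2}$ are summable, and the pFDR lies in $[0,1]$. $\square$

**Remark 1.** Condition (A3) enters only through the choice of $r$. Suppose instead that $G_0\{b<1+r\}\le\exp\{-(\log(1/r))^{q'}\}$ for small $r$, with $q'>q+5$. Taking $r=\exp(-\ell^{1/q'})$ proves Theorem 2 with a factor $m^{o(1)}$ in place of $(\log m)^{q^*}$.

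Apart from the logarithmic factor, no procedure does better, even if $\epsilon$ is known.

**Theorem 3** (Minimax risk). *For all large $m$ and all $0<\gamma\le1$,*
$$c\rho_m(\gamma)\le\inf_T\sup_{f_0\in\mathcal F_\epsilon}\mathrm E_0|T-\mathrm{pFDR}_0(\gamma)|\le C\rho_m(\gamma),$$
*where the infimum is over all estimators. In particular, the minimax risk for $\pi_0$ has exact order $m^{-\kappa}$.*

*Proof.* Let $\delta=m^{-1/2}$.

(Upper bound) By (2.4), $\Psi(\zeta)/\zeta$ belongs to the Hardy space $H^2$ of the half-plane $\operatorname{Re}\zeta>1/2$. The Paley–Wiener theorem provides a real $\phi\in L_2(0,1)$ with
$$\int_0^1\phi(u)u^{\zeta-1}du=\Psi(\zeta)/\zeta,\qquad\|\phi\|_2^2\le\frac1{2\varpi}\int_{\mathbb R}\frac{m\,dv}{1/4+v^2}=m.$$
Set
$$\hat\pi=\frac2{m\Psi(1)}\sum_{i:X_i>1/2}\phi(2-2X_i).$$
Its mean is $\int2^{1-b}\Psi(b)\,dQ_0(b)/\Psi(1)$, so its bias is at most $1/\Psi(1)$ in absolute value. Since $f_0\le2$ on $(1/2,1)$, its variance is at most $4/\Psi(1)^2$. Hence $\mathrm E_0|\hat\pi-\pi_0|\le6m^{-\kappa}$.

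Let $T$ be $\hat\pi\gamma/\max\{\mathbb F_m(\gamma),\gamma\}$, truncated to $[0,1]$. Its error is at most one, and also at most $|\hat\pi-\pi_0|+|\mathbb F_m(\gamma)-F_0(\gamma)|/F_0(\gamma)$. The last term has mean at most $(m\gamma)^{-1/2}$.

(Lower bound) We use Le Cam's two-point bound: if two densities in $\mathcal F_\epsilon$ have $\chi^2$-divergence at most $C/m$, then the minimax risk is at least a constant times the difference of their pFDR values.

Take $g=\sum z_ju^{b_j-1}$ from Proposition 5, let $g^+=\sum|z_j|u^{b_j-1}$, and define
$$f^{(0)}=\frac12+\frac{g^+}4+\Big(\frac12-\frac14\int g^+\Big)e_{1+\epsilon},\qquad f^{(1)}=f^{(0)}+\frac{\bar g-g}4.$$
Both densities belong to $\mathcal F_\epsilon$ and take values in $[1/2,C]$. Their $L_2$-distance is at most $\delta/2$, so their $\chi^2$-divergence is at most $1/(2m)$. Their null proportions differ by $\bar g/4$, while their distribution functions differ at $\gamma$ by at most $\delta\sqrt\gamma/2$. The minimax risk is therefore at least $cm^{-\kappa}-C(m\gamma)^{-1/2}$.

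Next compare the uniform density with $1-w+we_b$, where $b=(1+\epsilon)/\gamma$ and $w=\min(\gamma,\sqrt{\gamma/m})$. The $\chi^2$-divergence is at most $w^2b\le(1+\epsilon)/m$. Since $\int_0^\gamma e_b\ge1-e^{-1}$, the pFDR values differ by at least $cw/\gamma$. The minimax risk is therefore also at least $c\min\{1,(m\gamma)^{-1/2}\}$. The two lower bounds together give $c\rho_m(\gamma)$. $\square$

**Remark 2.** Let $0<\pi_0<1$ and $h_0=e_{1+\epsilon}$. Storey's estimator $\{1-\mathbb F_m(1-s)\}/s$ has bias of order $s^\epsilon$ and, for small $s$, standard deviation of order $(ms)^{-1/2}$. Its best rate is $m^{-\epsilon/(1+2\epsilon)}$. Strict concavity of the arccosine on $[0,1]$ shows that $\kappa>\epsilon/(1+2\epsilon)$ for every $\epsilon>0$.

It remains to see whether (A3) can be omitted. The unrestricted center measure of [18] satisfies (A2), and all its kernels vanish at $x=1$, so that $\pi$ is identifiable. Nevertheless, consistency can fail. Our example is a beta$(a,1)$ density, the kernel used for p-values by Pounds and Morris [14]. The proof compares the prior volumes of competing representations, in the spirit of Rousseau and Mengersen [16].

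**Theorem 4** (Inconsistency of the unrestricted prior). *Let $0<\pi_0<1$ and*
$$h_0(x)=\frac{\pi_0}{1-\pi_0}(x^{\pi_0-1}-1).$$
*Then $f_0\in\mathcal F_1$. Assume (A1), and suppose that $G_0([\pi_0-s,\pi_0]\times[1,1+s])\ge s^C$ for all small $s$, as holds for the center measure of [18]. Then, for every $\eta>0$,*
$$\Pi\Big(\sup_{0<\gamma\le1}\mathrm{pFDR}(\gamma)\ge\eta\ \Big|\ X\Big)=\Pi(\pi\ge\eta\mid X)\to0\quad a.s.$$

*Proof.* We have $f_0=k_{\pi_0,1}$. By (2.1), its mixing measure puts mass $\pi_0$ at $b=1$ and the rest on $\{2,3,\ldots\}$, so $f_0\in\mathcal F_1$. The two posterior probabilities are equal because $F(\gamma)\ge\gamma$, with equality at $\gamma=1$.

The kernels $k_\theta$, $\theta\in\Theta$, are linearly independent. To see this, write a finite linear relation as $\sum_ax^{a-1}g_a(x)=0$, where each $g_a$ is a combination of powers of $1-x$. Each $g_a$ is analytic at zero, and distinct values of $a$ are distinct modulo one. The nonzero terms thus have different orders at zero and cannot cancel. Hence every $g_a$ vanishes, and so do its coefficients.

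We claim that, for every integer $n\ge1$,
$$\Pi(\pi\ge\eta,\ \|F-F_0\|_\infty\le\delta)=O(\delta^n)\quad\text{as }\delta\downarrow0.\tag{3.6}$$
Compactify $\Theta$ by one point, and assign to that point the distribution degenerate at zero. For each $x\in(0,1)$, $F(x)$ is then continuous on the compact space of pairs $(\pi,G)$ with $\pi\ge\eta$, where $G$ carries the weak topology. It suffices to prove (3.6) within some neighborhood of each pair $(\pi^*,G^*)$. This is immediate unless that pair represents $F_0$.

If it does, then $\pi^*<1$, and $G^*$ gives no mass to the added point. The support of $G^*$ is infinite. Otherwise, since $\pi^*>0$, the identity $k_{\pi_0,1}=\pi^*k_{1,1}+(1-\pi^*)k_{G^*}$ would contradict linear independence.

Choose $n+1$ support points in $\Theta$ and disjoint open neighborhoods $U_0,\ldots,U_n$ of them. The beta distribution function is continuous in $\theta$ in the supremum norm. By linear independence, we may therefore take these neighborhoods so small that
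$$\Big\|\sum_jz_jH_j\Big\|_\infty\ge c\max_j|z_j|\tag{3.7}$$
whenever each $H_j$ is the distribution function of a mixture over $U_j$.

For small $c'>0$, the set $\{1-\pi>c',\ \min_jG(U_j)>c'\}$ is a neighborhood of $(\pi^*,G^*)$. It has prior probability zero if some $G_0(U_j)=0$. Otherwise, condition on $\pi$, on the restriction of $G$ to the complement of $\bigcup_jU_j$, and on its normalized restrictions to the $U_j$. The vector $y_j=G(U_j)/\sum_iG(U_i)$ has a fixed Dirichlet law, whose density is bounded where all $y_j>c'$. By (3.7), the condition $\|F-F_0\|_\infty\le\delta$ confines $y$ to a set of diameter $O(\delta)$ in an $n$-dimensional simplex. This proves (3.6).

Now let $U=[\pi_0-m^{-2},\pi_0]\times[1,1+m^{-2}]$. Since $G(U)$ has a beta distribution,
$$\Pi\{G(U)\ge1-1/m\}\ge cG_0(U)m^{-\tau}.$$
On this event, if also $\pi\le1/m$, (2.7) gives $f\ge(1-C/m)f_0$ on $I_m$. Thus $Z_m\ge m^{-C_1}\prod_if_0(X_i)$ for some $C_1$, whenever all $X_i\in I_m$.

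Take $\delta=m^{-1/4}$ and use the test that rejects when $\|\mathbb F_m-F_0\|_\infty>\delta/2$. The Dvoretzky–Kiefer–Wolfowitz inequality [11] states that $\Pr_F(\|\mathbb F_m-F\|_\infty>s)\le2e^{-2ms^2}$. Hence the error probabilities under $F_0$, and under any $F$ with $\|F-F_0\|_\infty>\delta$, are at most $2e^{-\sqrt m/2}$. Fubini's theorem and (3.6) give
$$\mathrm E_0\Pi(\pi\ge\eta\mid X)\le m^{-3}+2e^{-\sqrt m/2}+m^{C_1}\big\{2e^{-\sqrt m/2}+O(m^{-n/4})\big\}.$$
For large $n$, the right side is summable in $m$. $\square$

## 4. Conclusion

On the class of densities for which consistency was proved in [9], the minimax risk for the pFDR at level $\gamma$ has order $\min\{1,m^{-\kappa}+(m\gamma)^{-1/2}\}$. A Dirichlet mixture of beta densities attains this order up to a logarithmic factor, simultaneously at all levels and whatever the behavior of the true density at zero. The gap $\epsilon$ need not be known, provided that the center measure vanishes quickly at $b=1$. An inverse gamma distribution for $b-1$ is sufficient. No polynomial rate of vanishing is sufficient, and the resulting failure is in the harmful direction, since the pFDR is underestimated.

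Our rates require quantitative forms of the full support conditions of [9]. We have not tried to optimize the power of $\log m$, and we do not know whether the posterior must lose such a factor. True mixing measures whose non-null part accumulates at $b=1$ lie outside both [9] and Theorem 2.

## References

[1] Bariletto, N., Le, D., Rinaldo, A. and Ho, N. (2026). Convergence rates for latent mixing measures in infinite homoscedastic location-scale mixture models. arXiv:2605.06845.

[2] Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. *J. Roy. Statist. Soc. Ser. B* **57** 289–300.

[3] Blackwell, D. and MacQueen, J. B. (1973). Ferguson distributions via Pólya urn schemes. *Ann. Statist.* **1** 353–355.

[4] Brown, H. J. and Grabovsky, Y. (2024). On feasibility of extrapolation of completely monotone functions. arXiv:2401.15178.

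[5] Demanet, L. and Townsend, A. (2016). Stable extrapolation of analytic functions. arXiv:1605.09601.

[6] Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Ann. Statist.* **19** 633–667.

[7] Ferguson, T. S. (1973). A Bayesian analysis of some nonparametric problems. *Ann. Statist.* **1** 209–230.

[8] Ghosal, S., Ghosh, J. K. and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. *Ann. Statist.* **28** 500–531.

[9] Ghosal, S., Roy, A. and Tang, Y. (2008). Posterior consistency of Dirichlet mixtures of beta densities in estimating positive false discovery rates. *IMS Collections* **1** 105–115.

[10] Ghosal, S. and van der Vaart, A. W. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Ann. Statist.* **29** 1233–1263.

[11] Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* **18** 1269–1283.

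[12] Nguyen, V. H. and Matias, C. (2012). On efficient estimators of the proportion of true null hypotheses in a multiple testing setup. arXiv:1205.4097.

[13] Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

[14] Pounds, S. and Morris, S. W. (2003). Estimating the occurrence of false positives and false negatives in microarray studies by approximating and partitioning the empirical distribution of p-values. *Bioinformatics* **19** 1236–1242.

[15] Rousseau, J. (2010). Rates of convergence for the posterior distributions of mixtures of betas and adaptive nonparametric estimation of the density. *Ann. Statist.* **38** 146–180.

[16] Rousseau, J. and Mengersen, K. (2011). Asymptotic behaviour of the posterior distribution in overfitted mixture models. *J. Roy. Statist. Soc. Ser. B* **73** 689–710.

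[17] Storey, J. D. (2002). A direct approach to false discovery rates. *J. Roy. Statist. Soc. Ser. B* **64** 479–498.

[18] Tang, Y., Ghosal, S. and Roy, A. (2007). Nonparametric Bayesian estimation of positive false discovery rates. *Biometrics* **63** 1126–1134.

[19] Wang, K. and Ghosal, S. (2023). Bayesian inference for $k$-monotone densities with applications to multiple testing. arXiv:2306.05173.

[20] Local latent recovery in infinite Gaussian mixtures: sharp near-polynomial rates (2026). arXiv:2612.13478.
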